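# The Cost of Learned Hyperparameters in Collective Learning: A $B$-Bit Summary Pools $\sqrt B$ Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Gaussian process (GP) fusion lets agents pool their data by exchanging summaries whose size is set by the model and not by the number of agents. Collective learning aims to keep this property when each agent sees the shared function through its own unknown linear map. This paper shows that the property is then lost, and determines the cost. For Hölder-smooth functions and one sweep of message passing among $s$ agents on a tree, matching the centralized minimax rate takes $\tilde\Theta(m+s^2)$ bits per message, where $m$ is the size of the centralized model. With known maps, $\tilde O(m)$ bits suffice. More generally, $B$-bit summaries are worth $\min\{s,\sqrt B\}$ agents, up to subpolynomial factors, provided that a summary can hold the model and the agents do not outnumber its parameters. In a sparse-spectrum model the same law holds for any polynomial number of agents. The lower bounds cover arbitrary fusion rules and already hold in dimension one, with a single unknown lengthscale per agent.

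## 1 Introduction

GP fusion algorithms [1] compress each agent's data into additive statistics of a common set of inducing variables. If the hyperparameters are shared and known, adding these statistics reproduces the centralized sparse model, however many agents take part. Hoang, Hoang, Low and How [2] proposed an extension, COOL-GP, to agents that learn different hyperparameters. Building on [3], they model agent $a$'s function as $u(W_ax)$, with $u$ shared and the matrix $W_a$ private, and they fuse fixed-size summaries along a tree. Their analysis bounds the Monte Carlo error in these summaries. It does not say whether any summary of this size can predict as well as the pooled data.

Three neighboring lines of work leave this question open:

(a) Optimal rates for distributed nonparametric regression [4, 5] assume that all machines observe the same function.

(b) Rates for shifted curves [6] and multi-reference alignment [7] assume that the data are in one place. Romanov, Bendory and Ordentlich [7], whose setting is closest to ours, show that unknown shifts cost little once the signal energy passes a logarithmic threshold. They also observe that aligning just two samples needs a much stronger signal.

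(c) Memory lower bounds for learning [8], and for mergeable PCA summaries [9], concern other models.

This paper answers the question. Suppose each of $s$ agents has $n$ observations and $u$ has smoothness $\beta$ in dimension $d$. Over the range described in the abstract, the optimal prediction error with $B$-bit messages is
$$\big(n\min\{s,\sqrt B\}\big)^{-2\beta/(2\beta+d)}\,n^{o(1)}.$$
For the upper bound, we represent a group of agents by a data-dependent subspace (Section 3) and fuse groups by selecting a smaller subspace (Section 4). This works on every tree and for arbitrary bounded $W_a$, even singular ones.

The main difficulty is the lower bound (Section 5). A message can hold many agents' complete sufficient statistics, so counting bits per agent gives nothing. We show instead that information about $u$ barely accumulates from one level of a binary tree to the next, because no agent hears enough to align the data it combines.

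## 2 Background and Notation

Fix $d\ge1$ and $\beta>d/2$. Let $x_1,\dots,x_n$ be the regular grid in $[1,2]^d$, with $n$ large. Agents $a=1,\dots,s$ independently observe
$$Y_a\sim\mathcal N(f_a,I_n),\qquad f_a=\big(u(W_ax_i)\big)_{i\le n}.\tag{1}$$
The unknowns satisfy $\|u\|_{C^\beta(\mathbb R^d)}\le1$ and $\|W_a\|_{\rm op}\le2$.

The agents are the vertices of a rooted tree. A *$B$-bit protocol* has two passes. In the upward pass, each agent sends its parent $B$ bits computed from its data and its children's messages. In the downward pass, each agent sends each child $B$ bits computed from everything it has seen. Agent $a$ then outputs $\hat f_a$. A protocol may depend on the tree and may use shared randomness and unlimited computation. The optimal risk is
$$\mathcal R(n,s,B)=\max_{\rm tree}\ \inf_{\rm protocol}\ \sup_{u,W}\ \frac1{sn}\sum_a\mathbb E\|\hat f_a-f_a\|^2.\tag{2}$$

Put
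$$\alpha=\frac{2\beta}{2\beta+d},\qquad m_N=(nN)^{d/(2\beta+d)}.$$
The classical minimax rate for $nN$ observations of one function is $(nN)^{-\alpha}$, attained by a model with about $m_N$ parameters. This rate reaches $1/n$ at $N=n^{d/(2\beta)}$, which is also where $N=m_N$.

The constants $c,C>0$ may change between lines and depend only on fixed parameters such as $d$ and $\beta$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. We use the following standard consequence of the Donsker–Varadhan formula. If $\mathbb E_Qe^{\langle v,X-\mathbb E_QX\rangle}\le e^{b\|v\|^2/2}$ for all $v$, then
$$\|\mathbb E_PX-\mathbb E_QX\|^2\le2b\,\mathrm{KL}(P\|Q).\tag{3}$$

**Remark 1.** The converged tree message passing of [2] is a protocol of this form, once its messages are written with $B$ bits. Repeated sweeps, in which agents reprocess their data after feedback, are not covered.

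## 3 Agent Representation

Fix $m\le n$. Piecewise Taylor approximation gives a fixed space of dimension at most $m$ that approximates $u$ to uniform error $Cm^{-\beta/d}$ on a cube containing all points $Wx_i$. Its coefficient vector $\mathbf u$ plays the role of the inducing variables. The same construction on $[1,2]^d$ gives an $m$-dimensional space $E\subseteq\mathbb R^n$ that approximates every $f_a$.

Write $P_S$ for orthogonal projection onto $S$. Agent $a$ keeps $y_a=P_EY_a$, regarded as a vector in $\mathbb R^m$. Then $y_a=\mu_a+z_a$, where $\mu_a=P_Ef_a$ and $z_a$ is standard Gaussian.

Let $\mathcal W$ be an $n^{-C}$-net of the admissible matrices, so that $\log|\mathcal W|=O(\log n)$. Let $\bar W_a\in\mathcal W$ be nearest to $W_a$. Let $A(W)$ be the known linear map that composes a piecewise polynomial with $W$, evaluates it on the grid and projects onto $E$. With $\varepsilon^2=Cnm^{-2\beta/d}+1$,
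$$\|f_a-P_Ef_a\|^2\le\varepsilon^2,\qquad\|\mu_a-A(\bar W_a)\mathbf u\|^2\le\varepsilon^2.\tag{4}$$

A *block* of $t$ agents consists of an $m$-dimensional subspace $S\subseteq\mathbb R^{tm}$ and the $m$ coordinates of $P_Sy$, where $y$ stacks these agents' vectors. Each agent starts as a singleton block with $S=\mathbb R^m$.

## 4 Model Fusion

This section defines an operator on blocks (Section 4.1) and a schedule for applying it on a tree (Section 4.2). The construction combines Gaussian model selection [10] with merge-and-reduce [11].

### 4.1 Block Fusion

Consider disjoint blocks containing $t$ agents in total. Let $T$ be the direct sum of their subspaces. For $\mathbf W\in\mathcal W^t$, let $A(\mathbf W)$ stack the corresponding matrices. Choose, by a fixed rule, an $m$-dimensional subspace $S_{\mathbf W}\subseteq T$ containing the range of $P_TA(\mathbf W)$. The fused block uses
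$$S=S_{\hat{\mathbf W}},\qquad\hat{\mathbf W}\in\arg\max_{\mathbf W\in\mathcal W^t}\|P_{S_{\mathbf W}}y\|^2.\tag{5}$$
Both the objective and $P_Sy$ can be computed from $P_Ty$, which the input blocks supply. The subspace $S$ is described by the labels $\hat{\mathbf W}$ selected in this and earlier fusions. These labels need not be close to the true matrices.

### 4.2 Decentralized Multi-Agent Fusion

Fix an integer $N\le\min\{s,m\}$ and put $K=\lceil N^2/m\rceil$. Each agent collects its own singleton and the blocks sent by its children. It applies the following rules until none applies, giving priority to the first:

1. A block with at least $N$ agents is *closed* and set aside.
2. If $K>1$, any $K$ singletons are fused.
3. Two blocks of the same size, at least $K$, are fused.

The remaining blocks go to the parent. The root fuses its remaining blocks and closes the result.

The estimate for a closed block is $P_Sy$. It lies in the direct sum of the subspaces from which the block was built. In the downward pass it therefore suffices to return $m$ coordinates for each block that was sent upward. Each agent recovers its own component and clips the resulting function values to $[-1,1]$.

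## 5 Theoretical Analysis

This section bounds the loss of the protocol above and then shows that no protocol does substantially better.

**Lemma 1 (Fusion Loss).** *Assume (4) and $|u|\le1$. On every tree, the protocol uses $\tilde O(m+N^2)$ bits per message and has risk $\tilde O\big((\varepsilon^2+m/N)/n\big)$.*

**Proof.** See Appendix A.

For the converse, let $\mathcal K$ be a set of $m$ vectors with positive integer entries. A *relation* is a nonzero $\omega\in\mathbb Z^{\mathcal K}$ with $\sum_k\omega_kk=0$. Let $h\ge2$ be an integer such that every relation has $\|\omega\|_1\ge h$. The choice $h=2$ is always valid.

Let $\theta$ range over vectors of $m$ unit complex numbers, and let $\nu_0$ be the uniform law on them. For $0<\lambda\le1$ and a small constant $c_0$, take
$$u_\theta(x)=c_0\sqrt{2\lambda/n}\sum_{k\in\mathcal K}\mathrm{Re}\big(\theta_ke^{2\pi i\langle k,\log_2x\rangle}\big)\quad\text{on }[1,4]^d,\qquad W_a=\mathrm{diag}(2^{g_a}).\tag{6}$$
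Here $\log_2$ acts coordinatewise, and the $g_a$ are independent and uniform on $[0,1]^d$.

A change of lengthscale rotates the phases in (6). Appendix E shows that the agents' data can be simulated from
$$y_a=\phi_a+z_a+z_a',\qquad\phi_{a,k}=\sqrt{2\lambda}\,e^{2\pi i\langle k,g_a\rangle}\theta_k,\tag{7}$$
where $z_a,z'_a$ are independent standard Gaussians in $\mathbb C^m=\mathbb R^{2m}$. Lemmas 2–4 concern (7), and the protocols in them are deterministic.

For a prior $\nu$ on $\theta$, let $\kappa(\nu)$ be the KL divergence of the law of $2\phi_a+\sqrt2z_a$ under $\nu$ from its law under $\nu_0$. It measures how much $\nu$ helps to predict a fresh agent's data. The function $\kappa$ is convex and at most $8\lambda m$.

With known lengthscales, $\ell$ nats of knowledge about $\theta$ could give a gain of order $\lambda\ell$. Unknown lengthscales reduce this by at least another factor of order $\lambda$.

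**Lemma 2 (Hidden Alignment).** *There is an absolute constant $C_1$ such that, if $\nu\le e^\ell\nu_0$ with $\ell\ge1$ and $C_1\lambda\ell\le1$, then $\kappa(\nu)\le\lambda(C_1\lambda\ell)^{h-1}$.*

**Proof.** See Appendix B.

For an agent $a$ in a subtree, consider the path from $a$ to the top of that subtree. Let $V_a$ consist of the data of the other agents on this path and all upward messages entering the path from outside it. The top message is a function of $(y_a,V_a)$. Write $\nu_{V_a}$ for the posterior of $\theta$ given $V_a$.

**Lemma 3 (Information in a Message).** *Let $\lambda\le c$. For any prior and any subtree with top message $F$,*
$$I(\theta;F)\le C\Big(\lambda B+\frac1\lambda\sum_a\mathbb E\,\kappa(\nu_{V_a})\Big).$$

**Proof.** See Appendix C.

The first term does not grow with the subtree. Lemma 2 keeps the second term small while the messages in $V_a$ are uninformative, which allows an induction up the tree.

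**Lemma 4 (Information at an Agent).** *Let the tree be a perfect binary tree with $s$ vertices. Put $N=1/\lambda$ and $\Lambda=C_0\log(2ms)$, where $C_0$ is a large absolute constant. Suppose that either $N\ge\Lambda s$ or, for some integer $r\ge1$,*
$$B\ge m\ge\Lambda N,\qquad\Lambda s\le2^hm,\qquad N^2\ge\Lambda^{r+2}B\,(s/N)^{1/r}.\tag{8}$$
*Then each protocol has a set $G$ with $\nu_0(G)\ge3/4$ such that $I(\theta;y_a,V_a)\le Cm/\Lambda$ for every prior on $G$ and every agent $a$. Here $V_a$ refers to the whole tree.*

**Proof.** See Appendix D.

**Lemma 5 (Unavoidable Loss).** *There is a constant $C$ with the following property. Suppose $m_N\ge\max\{s,N\}\log^Cn$. Then $\mathcal R(n,s,B)\ge c\,(nN)^{-\alpha}/\log n$ under any one of these conditions:*

*(a) $N\ge s\log^Cn$;*

*(b) $N^2\ge(\log n)^{Cr}(B+m_N)(s/N)^{1/r}$ for some integer $r\ge1$;*

*(c) $N\ge\log^Cn$ and $m_N\ge B\log^Cn$.*

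**Proof.** See Appendix E.

These lemmas give the three main results.

**Theorem 1 (Lossless Fusion).** *Fix $0<\sigma<d/(2\beta)$ and let $s=\lceil n^\sigma\rceil$. Then*
$$\mathcal R(n,s,B)=\tilde O\big((ns)^{-\alpha}\big)\quad\text{if and only if}\quad B=\tilde\Omega(m_s+s^2).$$

**Theorem 2 (Square-Root Law).** *Let $N=\min\{s,\sqrt B\}$ and suppose $B\ge m_N$. Then $\mathcal R(n,s,B)=\tilde O\big((nN)^{-\alpha}+1/n\big)$. If also $s\log^Cn\le m_N$, then*
$$\mathcal R(n,s,B)\ge(nN)^{-\alpha}\exp\big(-C\sqrt{\log n\,\log\log n}\big),$$
*and hence $\mathcal R(n,s,B)=(nN)^{-\alpha}n^{o(1)}$.*

**Theorem 3 (Massive Systems).** *Let $d=1$ and fix $\gamma>1$. For every large $m$ there are a set $\mathcal K$ of $m$ positive integers and $n=e^{O(\log^2m)}$ with the following property. In (2), let the $W_a$ range over $[1,2]$, and let $u$ range over linear combinations of $\cos(2\pi k\log_2x)$ and $\sin(2\pi k\log_2x)$, $k\in\mathcal K$, with $|u|\le1$. Then the optimal risk is*
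$$\frac{m^{1+o(1)}}{n\min\{s,\sqrt B\}},$$
*uniformly for $s\le m^\gamma$ and $m\log^Cm\le B\le m^{2-1/\gamma}$.*

**Proof of Theorems 1–3.** See Appendix F.

**Remark 2.** For large $s$, a summary of the same size as the model corresponds to $B=m_{\sqrt B}$, that is, $B=n^{2d/(4\beta+d)}$. Throughout $\sqrt B\le s\le B/\log^Cn$, the risk then stays at $n^{-4\beta/(4\beta+d)+o(1)}$. For example, let $d=\beta=2$. A lone agent has risk $n^{-2/3}$, and model-size fusion reaches about $n^{-4/5}$ with $n^{1/5}$ agents. With nearly $n^{2/5}$ agents it is no better, although the pooled data give about $n^{-14/15}$.

**Remark 3.** The $s^2$ term requires the maps to be both different and unknown. If they are equal, the agents can average their vectors $y_a$. If each agent knows its own map, the true labels can replace the search (5), with $K=1$. Then $D=D^*$ in Appendix A, and $\tilde O(m_s)$ bits suffice in Theorem 1. A factor $s^2$ also appears in Theorem 1 of [2], but it bounds a number of local Monte Carlo samples and has an unrelated cause.

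## 6 Conclusion

When agents learn their own input maps, a summary must hold enough unaligned data for those maps to be estimated jointly. This costs a number of bits quadratic in the number of agents pooled, and subspace selection attains that cost on every tree.

The results are information-theoretic and worst-case. The search (5) is exponential in the block size, and a function with prominent coarse features may be easier to align than (6). Three questions remain open: efficient fusion, the power of repeated sweeps, and the exact Hölder rate when $s>m_N$.

## Appendix A. Proof of Lemma 1

**Message size.** Which agents are fused together depends only on the tree. Each agent takes part in at most $J=\lceil\log_2N\rceil+2$ fusions. A message contains at most $K+J$ blocks and, since $K\le N$, covers at most $3N$ agents. Store each coordinate with $O(\log n)$ bits. Coordinates and labels then take $\tilde O(Km+N)=\tilde O(m+N^2)$ bits.

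**One fusion.** Consider a fusion of $t$ agents with stacked data $y=\mu+z$. Over all possible earlier selections, the candidate subspaces belong to a deterministic family of size at most $|\mathcal W|^{tJ}$. Put $H=2tJ\log|\mathcal W|+5\log n=\tilde O(t)$.

Gaussian and chi-squared tail bounds show that, with probability $1-O(n^{-5})$, all $S,S'$ in this family satisfy
$$m-2\sqrt{mH}\le\|P_Sz\|^2\le m+2\sqrt{mH}+2H,$$
$$|\langle z,(P_S-P_{S'})\mu\rangle|\le\sqrt{2H}\,\|(P_S-P_{S'})\mu\|.$$

A closed block is built by $O(n)$ fusions. With probability at least $1-n^{-2}$, these bounds hold in all of them and the block's data have norm at most $n^2$. Because estimates are clipped, the complementary event contributes at most $4n^{-2}$ to the risk. On the good event, rounding to precision $n^{-C}$ makes each selection optimal to within $1$ and changes the final estimate by at most $1/n$.

Let $S$ be the selected subspace and $S^*$ the candidate with the labels $\bar W_a$. Put
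$$D=\|(P_T-P_S)\mu\|^2,\qquad D^*=\|(P_T-P_{S^*})\mu\|^2.$$
By (4), $D^*\le t\varepsilon^2$. The selection rule gives
$$-1\le\|P_Sy\|^2-\|P_{S^*}y\|^2\le D^*-D+2\sqrt{2H}\big(\sqrt D+\sqrt{D^*}\big)+4\sqrt{mH}+2H.$$
Therefore $D=\tilde O(t\varepsilon^2+\sqrt{mt}+t)$.

**Summation.** For a closed block,
$$\|\mu-P_Sy\|^2=\|(I-P_S)\mu\|^2+\|P_Sz\|^2.$$
By Pythagoras, the first term is the sum of the losses $D$ over the fusions that built the block.

Every fusion except the root's last has $t\ge K\ge N^2/m$, so $\sqrt{mt}\le tm/N$. The last has $\sqrt{mt}\le2m\le2sm/N$. The sizes $t$ sum to at most $sJ$. There are at most $2s/N$ closed blocks, and each has $\|P_Sz\|^2=\tilde O(m)$.

The total error is thus $\tilde O(s\varepsilon^2+sm/N)$. Adding the approximation error in (4) and dividing by $sn$ proves the lemma. ∎

## Appendix B. Proof of Lemma 2

Write $\vartheta=\phi_a/\sqrt{2\lambda}$ and $w=2\phi_a+\sqrt2z_a$. Under $\nu$, the vector $\vartheta$ has a density $f\le e^\ell$ with respect to $\nu_0$. Since $g_a$ is uniform, the Fourier coefficient $\hat f(\omega)$ vanishes unless $\omega$ is zero or a relation. The likelihood ratio of $w$ is $\mathbb E_0[f(\vartheta)\mid w]$, where $\mathbb E_0$ refers to $\nu_0$.

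**Reduction to a polynomial.** Under $\nu_0$ the coordinates are independent, and the posterior of $\vartheta_k$ is von Mises with concentration $\sqrt{2\lambda}\,|w_k|$. For $j\ge1$, the Bessel series gives $I_j(x)/I_0(x)\le(x/2)^j/j!$. Also $\mathbb E_0|w_k|^{2j}\le C^jj!$. Hence
$$\mathbb E_0\big|\mathbb E_0[\vartheta_k^{\pm j}\mid w_k]\big|^2\le\zeta^j,\qquad\zeta=C\lambda.$$
By rotation invariance, the functions $\mathbb E_0[\vartheta^\omega\mid w]$ are orthogonal. Bounding KL by $\chi^2$ gives
$$\kappa(\nu)\le\sum_{\omega\text{ relation}}\zeta^{\|\omega\|_1}|\hat f(\omega)|^2=\sup_p\Big|\int fp\,d\nu_0\Big|^2.$$
Here $p=\sum_\omega\zeta^{\|\omega\|_1/2}c_\omega\vartheta^\omega$ ranges over finite sums over relations with $\sum|c_\omega|^2\le1$. With $q=\ell+1$, Hölder's inequality gives $|\int fp\,d\nu_0|\le e\|p\|_q$.

We use Weissler's theorem [12], tensorized over coordinates: multiplying the coefficient of $\vartheta^\omega$ by $(q-1)^{-\|\omega\|_1/2}$ is a contraction from $L^2(\nu_0)$ to $L^q(\nu_0)$. For large $C_1$ we have $\zeta\ell\le1/4$.

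**Removing one variable.** Let $p_j$ collect the terms whose support has size $j$. Necessarily $j\ge2$. Choose $T\subseteq\mathcal K$ by including each element independently with probability $1/j$. A given support of size $j$ meets $T$ exactly once with probability $(1-1/j)^{j-1}\ge1/e$.

For an integer $b\ne0$, let $p_{j,T,b}$ collect the terms of $p_j$ whose support meets $T$ in a single element $k$, with $\omega_k=b$. Then
$$\|p_j\|_q\le e\,\mathbb E_T\sum_{b\ne0}\|p_{j,T,b}\|_q.$$

In such a term, the restriction $\omega'$ of $\omega$ to $T^c$ determines $k$, because $bk=-\sum_l\omega'_ll$. So once $\vartheta_T$ is fixed, distinct terms remain distinct monomials in $\vartheta_{T^c}$. Each has $\|\omega'\|_1\ge\max\{j-1,h-|b|\}$. Weissler's theorem in the variables $\vartheta_{T^c}$ gives
$$\|p_{j,T,b}\|_q\le\zeta^{|b|/2}(\zeta\ell)^{\max\{j-1,\,h-|b|\}/2}\le\sqrt\zeta\,(\zeta\ell)^{(\max\{j+|b|-1,\,h\}-1)/2}.$$

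Fewer than $2i$ pairs $(j,b)$ have $j+|b|-1=i$. Summing gives $\|p\|_q\le Ch^2\sqrt\zeta\,(\zeta\ell)^{(h-1)/2}$. Squaring and using $h^4\le16^{h-1}$ proves the lemma. ∎

## Appendix C. Proof of Lemma 3

**Step 1: one term per agent.** We use the information terms that [13] introduced for streaming algorithms, and compare their values with and without conditioning on the parameters.

Number the subtree's agents $1,\dots,t$ in post-order. Let $R_a$ list the messages sent by agents $1,\dots,a$ to agents outside that set. Then $R_0$ is empty, $R_t=F$, and $R_a$ is a function of $(R_{a-1},y_a)$. The variable $U_a=(R_{a-1},F)$ takes finitely many values and is a function of $(y_a,V_a)$. Let $g$ collect all the $g_a$, and define
$$I_a^+=I(U_a;\phi_a+z_a,z_a'),\qquad I_a^-=I(z_a,z_a';U_a,\theta,g).$$

Since $H(F\mid R_a)\ge H(F\mid R_{a-1},y_a)$, telescoping gives
$$H(F)\le\sum_aI(F;y_a\mid R_{a-1})\le\sum_aI_a^+.$$
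Given $(\theta,g)$ the agents are independent, so the same telescoping is exact. Moreover $(z_a,z'_a)$ is independent of $(R_{a-1},\theta,g)$. Thus $H(F\mid\theta,g)=\sum_aI_a^-$, and
$$\sum_aI_a^-\le B,\qquad I(\theta;F)\le\sum_a(I_a^+-I_a^-).\tag{9}$$

Fix $a$ and drop it from the notation. Put $\bar\kappa=\mathbb E\kappa(\nu_V)$. For $0\le\tau\le1$, put $X_\tau=z+\tau\phi$ and $J(\tau)=I(U;X_\tau)$. The chain rule gives
$$I^+=J(1)+I(z';U,X_1),\qquad I^-\ge J(0)+I(z';U,X_1).$$
Hence $I^+-I^-\le J(1)-J(0)$.

**Step 2: the derivative.** Write $X=X_\tau$. Let $\Delta=\mathbb E[\,\cdot\mid X,U]-\mathbb E[\,\cdot\mid X]$, an orthogonal projection in $L^2$. With $\varphi$ the standard Gaussian density, the joint density of $(X,U)$ is
$$p_\tau(x,v)=\mathbb E\int\varphi(x-\tau\phi)\,\varphi\big(y-x-(1-\tau)\phi\big)\,\mathbf 1\{U(y,V)=v\}\,dy.$$
It is smooth and positive whenever $\Pr(U=v)>0$. Its logarithmic derivatives in $x$ and $\tau$ are the conditional expectations of $z'-z$ and $\langle z-z',\phi\rangle$. These are bounded in $L^2$ uniformly in $\tau$, which justifies differentiating
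$$J(\tau)=H(U)+\mathbb E\log p_\tau(U\mid X_\tau).$$

The explicit $\tau$-derivative has mean zero, since conditional probabilities sum to one. The $x$-gradient of $\log p_\tau(U\mid x)$ at $X$ is $\Delta(z'-z)=\Delta z'+\tau\Delta\phi$. Therefore
$$J'(\tau)=\mathbb E\langle\Delta z'+\tau\Delta\phi,\Delta\phi\rangle\le\lambda\,\mathbb E\|\Delta z'\|^2+\frac2\lambda\,\mathbb E\|\Delta\phi\|^2.\tag{10}$$
By (3), $\mathbb E\|\Delta z'\|^2\le2I(z';X,U)\le2I^-$.

**Step 3: bounding $\Delta\phi$.** Introduce $X'=\sqrt{3\tau-2\tau^2}\,\phi+z''$, with fresh standard Gaussian noise $z''$. Then $X$, $y-X$ and $X'$ are independent Gaussian observations of $\phi$, with total precision $\rho=1+\tau$. Their sufficient statistic is
$$w=\tau X+(1-\tau)(y-X)+\sqrt{3\tau-2\tau^2}\,X',\qquad w\mid\phi\sim\mathcal N(\rho\phi,\rho I).$$

Let $\hat\phi_\nu(w)$ be the posterior mean of $\phi$ under the prior $\nu$. Put $\xi_\tau=\hat\phi_{\nu_V}(w)-\hat\phi_{\nu_0}(w)$. Since $U$ is a function of $(y,V)$,
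$$\Delta\phi=\Delta\hat\phi_{\nu_0}(w)+\Delta\xi_\tau.$$
The mismatched estimation identity [14], which for bounded vectors follows from Girsanov's theorem, states that
$$\kappa(\nu)=\tfrac12\int_0^2\mathbb E_\nu\|\hat\phi_\nu(w)-\hat\phi_{\nu_0}(w)\|^2\,d\rho,$$
where $w$ has precision $\rho$. It gives $\int_0^1\mathbb E\|\xi_\tau\|^2d\tau\le2\bar\kappa$.

Let $P^0$ be the law of $(X,y,X')$ under $\nu_0$. Under $P^0$, given $X$, the coordinates $w_k-\tau X_k$ are independent, and each is a bounded variable plus a Gaussian of bounded variance. The $k$th coordinate of $\hat\phi_{\nu_0}$ depends only on $w_k$. It is $2\lambda$-Lipschitz, because its Jacobian is a posterior covariance. So (3) applies to $\hat\phi_{\nu_0}(w)$, conditionally on $X$, with $b=C\lambda^2$. As $\Delta$ annihilates functions of $X$,
$$\mathbb E\|\Delta\hat\phi_{\nu_0}(w)\|^2\le C\lambda^2\,\mathbb E\,\mathrm{KL}(P_{y,X'\mid X,U}\|P^0_{y,X'\mid X})\le C\lambda^2\,\mathbb E\,\mathrm{KL}(P_{X,y,X'\mid U}\|P^0).$$

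The last expected divergence equals
$$I(U;y)+\mathrm{KL}(P_y\|P^0_y)+\mathbb E\,\mathrm{KL}(P_{X,X'\mid y,U}\|P^0_{X,X'\mid y}).$$
The first term is at most $I^+$. By convexity, the other two can only increase when we condition on $V$. Their sum is then at most $\bar\kappa$, because $w$ is sufficient and $\rho\le2$.

**Step 4: summation.** Integrating (10) gives
$$I^+-I^-\le C(\lambda I^-+\lambda I^++\bar\kappa/\lambda).$$
For small $\lambda$ this implies $I^+-I^-\le C(\lambda I^-+\bar\kappa/\lambda)$. Substituting in (9) proves the lemma. ∎

## Appendix D. Proof of Lemma 4

Given $(\theta,g)$, the data of $t$ agents have divergence $t\lambda m/2$ from $\mathcal N(0,2I)$. This settles the case $N\ge\Lambda s$. Otherwise put
$$\Gamma=(\Lambda s/N)^{1/r}>1,\qquad\eta=(2ms)^{-10},\qquad T_j=\min\{\Gamma^jB/m,\ 2^h\lambda B\},\qquad\ell_j=2\Lambda^j\Gamma\lambda B.$$
By (8), we have $T_0\ge1$, $\lambda B\ge\Lambda$ and $\Lambda\lambda\ell_r\le2$. In particular $\lambda$ is small. Let $L=\log_2(s+1)$ be the number of levels.

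Lemma 3 controls average information, whereas Lemma 2 needs a density bound. We pass between them by a concentration argument modeled on composition in differential privacy [15].

Write $P\preceq_{\ell,\delta}Q$ if $P(A)\le e^\ell Q(A)+\delta$ for all events $A$. Equivalently, the measure $\min(P,e^\ell Q)$ has mass at least $1-\delta$. This relation is preserved by mixing over $P$ and by applying a map to both laws. Under products, the parameters add.

Consider a variable computed from $t$ agents' data, with law $P_\theta$ given $\theta$. Call it *$j$-good* if some law $Q$ satisfies, for all $\theta\in G$,
$$\text{(i)}\ \ P_\theta\preceq_{\ell_j,\,(2t-1)\eta}Q,\qquad\text{(ii)}\ \ \mathrm{KL}(P_\theta\|Q)\le C_2\lambda B.$$
The absolute constant $C_2$ is fixed below, and $C_0$ is chosen large relative to $C_1$ and $C_2$.

Start with $G$ equal to the whole torus. By the Gaussian tail of the log-likelihood ratio, any function of the data of at most $B/m$ agents is $0$-good. We show, by induction on subtree size, that every message from a subtree of size at most $T_j$ is $j$-good, for $j\le r$. Each vertex will remove $\nu_0$-measure at most $\eta$ from $G$. Let $F$ come from a subtree of size $t\in(T_{j-1},T_j]$.

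**The density bound.** Cut this subtree at its maximal subtrees of size at most $T_{j-1}$. Then $F$ is a function of their messages and the data of the remaining agents. These *pieces* are independent given $\theta$ and are $(j-1)$-good. Their number is between $2$ and $4t/T_{j-1}\le4\Gamma$.

For piece $i$, with laws $P_i$ and $Q_i$, let $Z_i=\min\{\ell_{j-1},(\log dP_i/dQ_i)^+\}$. Then $\mathbb EZ_i\le C_2\lambda B+1$. Using $e^x\le1+2x$ on $[0,1]$, Chernoff's bound shows that, with probability at least $1-\eta$,
$$\sum_iZ_i\le8\Gamma(C_2\lambda B+1)+\ell_{j-1}\log(1/\eta)\le\ell_j-1.$$

Restrict the measure $\prod_i\min(P_i,e^{\ell_{j-1}}Q_i)$ to this event. The result is at most $e^{\ell_j-1}\prod_iQ_i$. If piece $i$ involves $t_i$ agents, the missing mass is at most $\sum_i(2t_i-1)\eta+\eta\le(2t-1)\eta$. So (i) holds for $F$ with $\ell_j-1$ in place of $\ell_j$, relative to the image $Q'$ of $\prod_iQ_i$.

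**The divergence bound.** Let $\nu\le\nu_0/\eta$ be any prior on $G$. For each agent in the subtree, $V_a$ consists of at most $2L$ variables that are $j$-good and independent given $\theta$. Apart from mass $2s\eta$, the joint law of $(\theta,V_a)$ is therefore at most $e^{2L\ell_j}\eta^{-1}\,\nu_0\otimes Q$ for some law $Q$.

Discard also those values of $V_a$ at which the retained marginal has $Q$-density below $\eta$. This loses mass at most $\eta$. On what remains, the conditional law of $\theta$ is at most $e^\ell\nu_0$, where $\ell=2L\ell_j+2\log(1/\eta)$.

Since $\Lambda\lambda\ell_r\le2$, a large $C_0$ gives $C_1\lambda\ell\le1/2$. Lemma 2 and convexity now give
$$\mathbb E\kappa(\nu_{V_a})\le2^{1-h}\lambda+8\lambda m(2s+1)\eta.$$
As $t\le2^h\lambda B$, Lemma 3 yields $I_\nu(\theta;F)\le C'\lambda B$ for an absolute constant $C'$.

Let $Q''$ be the law of $F$ under $\nu_0$. Let $A$ be the set of $\theta\in G$ with $\mathrm{KL}(P_\theta\|Q'')>C'\lambda B+\log(1/\eta)$. If $\nu_0(A)\ge\eta$, the prior $\nu=\nu_0(\cdot\mid A)$ would give
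$$\mathbb E_\nu\mathrm{KL}(P_\theta\|Q'')=I_\nu(\theta;F)+\mathrm{KL}(P_\nu\|Q'')\le C'\lambda B+\log(1/\eta),$$
a contradiction. So $\nu_0(A)<\eta$, and we remove $A$ from $G$. The law $(Q'+Q'')/2$ then satisfies both (i) and (ii), with $C_2=C'+2$. This completes the induction, and $\nu_0(G)\ge1-s\eta\ge3/4$.

**The whole tree.** Cut the whole tree at size $T_r$. If $a$ lies inside one of the cut subtrees, replace that subtree's message by $y_a$ and the part of $V_a$ inside the subtree. Then $(y_a,V_a)$ is a function of at most $4s/T_r+2L+2$ variables that are independent given $\theta$ and satisfy (ii). Hence
$$I(\theta;y_a,V_a)\le(4s/T_r+2L+2)\,C_2\lambda B.$$
By (8), $s\lambda B/T_r\le m/\Lambda$ and $\lambda B\le N/\Lambda^2\le m/\Lambda^3$. The lemma follows. ∎

## Appendix E. Proof of Lemma 5

Put $\lambda=1/N$ and $\mathcal K=\{1,\dots,M\}^d$, where $m=M^d$ is a small constant times $(nN/\log n)^{d/(2\beta+d)}$. Since $N\le m_N$, we have $m\le n^{d/(2\beta)}$. Thus $M=o(n^{1/d})$.

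**Smoothness.** By Hoeffding's inequality on a fine net, the sum in (6) has supremum at most $C\sqrt{m\log n}$ on a set $G'$ with $\nu_0(G')\ge3/4$. Extend $u_\theta$ to $\mathbb R^d$ using a fixed smooth cutoff supported in $[1/2,5]^d$. Bernstein's inequality for trigonometric polynomials gives, on $G'$,
$$\|u_\theta\|_{C^\beta}\le CM^\beta\sqrt{\lambda m\log n/n}\le1.$$

**Reduction to (7).** For $p(x)=\sum_{|k|\le M}b_ke^{2\pi ik\log_2x}$ on $[1,2]$, a change of variables gives $\|p\|_{L^2}\asymp\|b\|$ and $\|p'\|_{L^2}\le CM\|b\|$. The step function that agrees with $p$ on a grid of spacing $n^{-1/d}$ differs from $p$ by at most $n^{-1/d}\|p'\|_{L^2}$ in $L^2$.

So for $M\le cn^{1/d}$, the normalized one-dimensional Gram matrix lies between constant multiples of the identity. Its $d$-fold tensor power does too. Consequently $f_a=A\phi_a$ for a fixed matrix $A$ with $cI\preceq A^\top A\preceq I/2$, if $c_0$ is small.

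An agent can simulate $Y_a$ by adding $\mathcal N(0,I-2AA^\top)$ noise to $Ay_a$. By projection onto the range of $A$, any estimate $\hat f_a$ gives an estimate $\hat\phi_a$ with $\|\hat f_a-f_a\|^2\ge c\|\hat\phi_a-\phi_a\|^2$.

Take the first $s$ vertices, in breadth-first order, of a perfect binary tree with at most $2s$ vertices. A protocol on them is a protocol on the perfect tree that ignores the extra agents. Use the prior $\nu_0(\cdot\mid G')$ and condition on all auxiliary randomness. It then suffices to treat deterministic protocols for (7).

**From information to risk.** Let $O$ be everything agent $a$ sees. It is a function of $(y_a,V_a)$. In cases (a) and (b), Lemma 4 applies with $h=2$ and with $\max\{B,m\}$ in place of $B$. Under the prior $\nu_0(\cdot\mid G\cap G')\le2\nu_0$,
$$I(\phi_a;O)\le I(\theta;y_a,V_a)+I(g_a;y_a\mid\theta)\le Cm/\Lambda+\lambda m/2\le m/8.$$
In case (c), take $G$ to be the whole torus. The agent receives at most three messages, so $I(\phi_a;O)\le\lambda m/2+3B\le m/8$.

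Under $\nu_0$, the vector $\phi_a$ is centered and satisfies the hypothesis of (3) with $b=2\lambda$. Hence
$$\mathbb E\|\mathbb E[\phi_a\mid O]\|^2\le4\lambda(m/8+\log2)\le\lambda m.$$
Since $\|\phi_a\|^2=2\lambda m$, every estimate has mean squared error at least $\lambda m$. The set $G$ has probability at least $1/2$ under $\nu_0(\cdot\mid G')$. Therefore
$$\mathcal R(n,s,B)\ge\frac{cm}{nN}\ge\frac{c\,(nN)^{-\alpha}}{\log n}.\qquad∎$$

## Appendix F. Proofs of Theorems 1–3

**Theorem 1.** Here $s$ is polynomially smaller than $m_s$. For sufficiency, apply Lemma 1 with $N$ and $m$ equal to $s$ and $m_s$ divided by a large power of $\log n$.

For necessity, suppose that along a subsequence $B\le(m_s+s^2)/\Xi$, where $\Xi$ grows faster than every power of $\log n$. Decreasing $\Xi$ if needed, assume $\Xi=n^{o(1)}$. Put $N=s/\Xi^{1/10}$.

If $B\le m_s/\sqrt\Xi$, then Lemma 5(c) applies, since $m_N\ge m_s/\Xi^{1/10}$. Otherwise $m_s\le2s^2/\sqrt\Xi$, so $B+m_N\le4s^2/\sqrt\Xi$, and Lemma 5(b) applies with $r=1$. In both cases the risk is at least $c(ns)^{-\alpha}\Xi^{\alpha/10}/\log n$, which is not $\tilde O((ns)^{-\alpha})$. ∎

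**Theorem 2.** Put $N_0=\min\{N,n^{d/(2\beta)}\}$. Then $N_0\le m_{N_0}\le B$ and $N_0^2\le B$. Apply Lemma 1 with $N_0$ and $m_{N_0}$ divided by a large power of $\log n$ and rounded up. This gives the upper bound.

For the lower bound, the hypothesis implies $s\le n^{d/(2\beta)}$, so $1/n\le(nN)^{-\alpha}$. Let $C_*$ be the constant of Lemma 5, and take the theorem's constant to be at least $2C_*$. Put
$$r=\Big\lceil\sqrt{\log n/\log\log n}\,\Big\rceil,\qquad N'=N\exp\big(C'\sqrt{\log n\log\log n}\big),$$
with $C'$ large.

If $N'\ge s\log^{C_*}n$, apply Lemma 5(a) at $s\log^{C_*}n$. Otherwise $N=\sqrt B$ and $m_{N'}\le(N'/N)B$. Since $N'/N\ge2(\log n)^{C_*r}s^{1/r}$, Lemma 5(b) applies at $N'$. In both cases the risk is at least $c(nN')^{-\alpha}/\log n$. ∎

**Theorem 3.** Put $h=\lceil\gamma\log_2m\rceil+2$. Choose the frequencies greedily, avoiding all relations with $\|\omega\|_1<h$. At each step at most $h(2m+1)^h$ positive integers are excluded, so the largest frequency $M$ is $e^{O(\log^2m)}$. Take $n=\lceil C(M+m^2)\rceil$, and put $N=\min\{s,\sqrt B\}$.

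The span of the $2m$ features is invariant under changes of lengthscale. Hence (4) holds in dimension $2m$ with $\varepsilon=1$. Lemma 1, with $N$ divided by a power of $\log m$ and rounded up, gives the upper bound.

For the lower bound, take $1/\lambda=N\exp(C\sqrt{\log m\log\log m})$ and $r=\lceil\sqrt{\log m/\log\log m}\,\rceil$. Pad the tree as in Appendix E. If $N=s$, the first case of Lemma 4 applies. Otherwise (8) holds, because $2^h\ge4m^\gamma$ and $N\le m^{1-1/(2\gamma)}$.

Every $u_\theta$ satisfies $|u_\theta|\le1$, since $n\ge Cm^2$. The last two steps of Appendix E therefore give risk at least $c\lambda m/n=m^{1-o(1)}/(nN)$. ∎
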